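\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\SK}{\mathbb{S}_K}
\newcommand{\N}{\mathrm{N}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf The Exact Cost of Cutting a Time Series:\\ Optimal Divide-and-Conquer Posteriors\\ at Fixed Subsequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

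\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer methods cut a time series into $K$ subsequences of length $m$ and combine what is learned from each. We determine the best accuracy they can reach when $m$ is fixed and $K\to\infty$. The model is correctly specified, smooth, identifiable from one subsequence, and driven by a possibly hidden, geometrically mixing Markov chain with positive densities. A procedure may see all the subsequences without their order, and may exchange $o(K)$ further bits over any number of rounds. We prove that, on average over a smooth compactly supported prior, the exact posterior given all this information is asymptotically Gaussian, and that one round of averaging reproduces it. Its precision is found by projecting the score onto sums of functions of single subsequences. This gives the smallest attainable limiting Kullback--Leibler and Wasserstein errors relative to the full posterior, with exact constants. We also find the minimax rate for a Gaussian series with a Sobolev spectral density, when $m$ may grow and the nodes exchange only bits. Once the budget is large enough for averaging, the better of averaging and subsampling is rate optimal.
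\end{abstract}

\section{Introduction}

Long time series are now common, and exact Bayesian computation for them is expensive. One response is to cut the series into $K$ consecutive subsequences of length $m$, analyze them on separate nodes, and merge the results. For independent data there are many merging rules, including weighted averages of draws \citep{scott}, Wasserstein barycenters \citep{li} and exact fusion \citep{dai}. In that setting the subset likelihoods multiply to the full likelihood, so any loss is due to the merging rule. A time series also carries information across the cuts, which no single node can see.

\citet{ou} proposed a divide-and-conquer method for time series, called DC-BATS. It ignores dependence between subsequences and takes the Wasserstein barycenter of tempered subsequence posteriors. Their analysis lets $m\to\infty$. They single out two problems as especially important: allowing the nodes to communicate, and obtaining guarantees at a fixed subsequence length. Both raise a question that is not tied to any algorithm. How much of the full posterior survives the cuts, and can a better merging rule or further rounds of communication restore the rest?

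We answer this question for regular stationary models driven by a mixing Markov chain, which may be hidden and need not be Gaussian or compact (Assumptions 1--4). The length $m$ is fixed. We give the procedure the entire unordered collection of subsequences for free. This covers every symmetric merging rule, at any precision and computational cost. The nodes, which know their positions, may also publish $o(K)$ bits in arbitrarily many rounds.

The answer involves two matrices. The first is the Fisher information $I(\theta)$ of the full series, per subsequence. The second, $J(\theta)$, is the information in the projection of the score onto sums $\sum_k f(X_{[k]})$ of functions of single subsequences. Averaged over a smooth compactly supported prior $\Pi_0$, the exact posterior given everything the procedure has seen is asymptotically Gaussian with precision $KJ(\theta)$. A single round of averaging reproduces this posterior. Consequently, the smallest limiting expected Kullback--Leibler error relative to the full posterior is
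\[
\frac12\int\log\frac{\det I(\theta)}{\det J(\theta)}\,\Pi_0(\dd\theta).
\]
For a Gaussian autoregression of order one with coefficient $\varphi$, known innovation variance and $m\ge2$,
\[
\frac{J}{I}=1-\frac{1-\varphi^2}{m(1+\varphi^2)}.
\]
We also treat growing $m$ for Gaussian series, without the free access to unordered data. In spectral density estimation, the cuts then affect the rate of convergence and not only its constant.

Section 2 defines the procedures and the optimal algorithm, and reviews earlier work. Section 3 states the assumptions and results. Section 4 works out examples, and Section 5 discusses what remains open. The proofs of the main results are in the Appendix.

\section{Divide-and-conquer with communication}

\subsection{The time-series model}

Let $\{X_t:t\in\ZZ\}$ be a stationary process with law $\PP_\theta$, where $\theta$ lies in an open set $O\subseteq\RR^d$. We observe $X_{1:T}$ with $T=Km$. Node $k$ holds the subsequence
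\[
Y_k=X_{[k]}=X_{(k-1)m+1:km},
\]
which takes values in a standard Borel space $\mathbb Y$. The prior $\Pi_0$ has compact support $\Theta\subset O$, and $\Pi_T=\Pi(\cdot\mid X_{1:T})$ is the full posterior.

For square-integrable functions $f,g$ of finitely many subsequences, let $g^{(t)}$ be $g$ shifted by $t$ subsequences, and define the long-run covariance
\begin{equation}\label{eq.inner}
\langle f,g\rangle_\theta=\sum_{t\in\ZZ}\cov_\theta(f,g^{(t)}).
\end{equation}

\subsection{Divide-and-conquer procedures}

A \emph{procedure} builds a public record $\tau$. The record starts with a random seed $R$, independent of the parameter and the process. At each step the current record determines whether to stop and, if not, a word length $\ell$. Each node then computes an integer from its index, its own subsequence and the record. The sum of these integers modulo $2^\ell$ is appended to the record. The procedure \emph{uses $B$ bits} if the word lengths always add up to at most $B$. Its output is a function of the final record.

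We charge for a sum only once, however many nodes contribute to it. A broadcast by one node is the special case in which all other nodes contribute zero.

A procedure is \emph{pooled} if the record also contains, from the start and at no charge, the unordered collection of subsequences
\[
\mathcal M=\sum_{k=1}^K\delta_{Y_k}.
\]
Any method whose output distribution is unchanged by permuting the subsequences can be run as a pooled procedure with $B=0$. Examples are DC-BATS with equal tempering powers and an exact multivariate barycenter, consensus Monte Carlo, and exact sampling from the product of the subsequence likelihoods.

\subsection{Aggregation in one round}

Let $E_1,E_2,\dots$ enumerate a countable algebra that generates the $\sigma$-algebra of $\mathbb Y$. Put $\psi_j=\mathbf 1\{Y_1\in E_j\}$ and $\psi=(\psi_1,\dots,\psi_q)^\top$. Let $\nu(\theta)=\EE_\theta\psi$, let $D(\theta)$ be its $q\times d$ Jacobian, and set
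\[
\Omega(\theta)=\langle\psi,\psi^\top\rangle_\theta+q^{-1}\Id,
\qquad J_q=D^\top\Omega^{-1}D .
\]
Under our assumptions $J_q$ is invertible on $\Theta$ for all large $q$.

\begin{algo}[One-round posterior]\label{alg}\leavevmode
\begin{enumerate}
\item Sum the indicators over the nodes to obtain $\bar\psi_j=K^{-1}\sum_k\mathbf 1\{Y_k\in E_j\}$ for $j\le q$.
\item Let $\tilde\theta$ be a measurable minimizer of $\|\bar\psi-\nu(\theta)\|$ over $\Theta$.
\item Put $\widehat\Gamma=J_q(\tilde\theta)^{-1}$ and
$\widehat\theta=\tilde\theta+\widehat\Gamma D(\tilde\theta)^\top\Omega(\tilde\theta)^{-1}\{\bar\psi-\nu(\tilde\theta)\}$.
\item Return $\overline\Pi=\N(\widehat\theta,\widehat\Gamma/K)$.
\end{enumerate}
\end{algo}

The algorithm is embarrassingly parallel, needs no pooling, and uses $q\lceil\log_2(K+1)\rceil$ bits. It is a one-step generalized method of moments \citep{hansen}, and we claim no novelty for its form. The contribution is that no procedure in the class above asymptotically improves on it.

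\subsection{Comparison with relevant literature}

The guarantees of \citet{ou}, and those of \citet{wang} for finite hidden Markov models, concern particular merging rules with growing subsequences. At fixed length, the product of the subsequence likelihoods is the split-data likelihood of \citet{ryden}, recently used for simulation-based inference by \citet{yan}. These works study the accuracy of specific methods, and do not bound the accuracy of all others. \citet{kessler} find the efficiency bound for a Markov chain when only its marginal law is modeled. Their projection onto sums of marginal functions is the semiparametric counterpart of our $J$. In their problem the ordered data are available and the dynamics are unknown. In ours the model is fully specified and access to the order is restricted.

Most lower bounds for distributed estimation assume that the nodes hold independent data \citep{zhang,barnes,szabo}. The closest exceptions have a fixed number of terminals, each observing one coordinate of many independent vectors \citep{hanamari}. For positive distributions on finite alphabets and sublinear communication, marginal histograms give the optimal testing exponent \citep{shalaby}. \citet{amari} computed the Fisher information in these histograms, and \citet{watanabe} obtained second-order optimal tests among histogram-based schemes. \citet{hadar} proved sharp interactive bounds for estimating a Gaussian or binary correlation, strengthening the Gap-Hamming bound of \citet{chakrabarti}.

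Lemma~\ref{lem.gauss} below is a Fisher information form of the inequality of \citet{hadar}, for which we give a short direct proof. Conditioning on a common source to remove dependence also appears in their work. Our problem has a growing number of terminals, each holding one piece of a single dependent path, and no independent replicates. The process may be hidden, and the pooled record may have infinite entropy. To our knowledge, neither the information nor the posterior in this experiment has been determined before.

\section{Theoretical guarantees}

\subsection{Notation}

We write $\EE_\theta$ for expectation at a fixed parameter, and $\EE$ for expectation when $\theta\sim\Pi_0$ and the data follow $\PP_\theta$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the norm in $L^2(\PP_\theta)$. The symbols $\KL$, $\MI$ and $\W_2$ denote Kullback--Leibler divergence, mutual information and Wasserstein-2 distance. Logarithms are natural unless indicated. If $S$ is the score of all the underlying variables, a statistic $\tau$ has score $S_\tau=\EE_\theta(S\mid\tau)$ and Fisher information $\FI_\tau(\theta)=\EE_\theta(S_\tau S_\tau^\top)$.

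Define the matrix $J(\theta)$ by
\begin{equation}\label{eq.J}
v^\top J(\theta)v=\sup_f\big\{2v^\top\nabla_\theta\EE_\theta f-\langle f,f\rangle_\theta\big\},\qquad v\in\RR^d,
\end{equation}
where $f$ ranges over bounded functions of $Y_1$. Define $I(\theta)$ by the same formula with $f$ ranging over bounded functions of finitely many subsequences. Clearly $J\preceq I$. The Appendix shows that both suprema are positive definite quadratic forms, and that $I=\lim_K K^{-1}\FI_{X_{1:T}}$ is the usual information rate.

\subsection{Main assumptions}

\begin{assumption}[Latent Markov structure and mixing]\label{as.mix}
There is a stationary Markov chain $\{Z_k:k\in\ZZ\}$ on a standard Borel space such that $Y_k$ is a fixed measurable function of $Z_k$. For some $\rho\in(0,1)$ and all $\theta\in\Theta$, the maximal correlation between $Z_0$ and $Z_1$ is at most $\rho$.
\end{assumption}

\begin{assumption}[Positivity]\label{as.pos}
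For each $\theta\in\Theta$ and $n\ge1$, the vector $(Z_0,Y_1,\dots,Y_n,Z_{n+1})$ has a density $\kappa$ with respect to the product $\mu=\mu_0\otimes\dots\otimes\mu_{n+1}$ of its marginals. There are product sets $Q=Q_0\times\dots\times Q_{n+1}$, increasing to a set of full $\mu$-measure, on each of which $\kappa$ is bounded away from zero.
\end{assumption}

\begin{assumption}[Smoothness]\label{as.smooth}
The stationary and transition densities $p_\theta(z)$ and $p_\theta(z'\mid z)$, with respect to a fixed $\sigma$-finite measure, are positive and continuously differentiable in $\theta\in O$. The scores $s=\nabla_\theta\log p_\theta(Z_0)$ and $h=\nabla_\theta\log p_\theta(Z_1\mid Z_0)$ have second moments that are locally bounded in $\theta$.
\end{assumption}

\begin{assumption}[Identifiability and prior]\label{as.id}
On $\Theta$, the law of $Y_1$ determines $\theta$ and has nonsingular Fisher information. The prior has a continuously differentiable density $\pi_0$ on $\RR^d$ with $\int\|\nabla\log\pi_0\|^2\,\dd\Pi_0<\infty$.
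\end{assumption}

For an autoregression of order at most $m$, take $Z_k=Y_k$. For a state-space model, let $Z_k$ contain the states and observations of subsequence $k$. Assumption~\ref{as.pos} holds whenever the vector in it has a positive continuous density on a product of Euclidean and countable spaces: take each $Q_j$ to be a bounded set on which the marginal density is bounded. It excludes deterministic links between neighbors, which could reveal the order. No stability of the filter is assumed.

\subsection{Main results}

We begin with the inequality that limits what two parties can learn about a product of their data.

\begin{lemma}\label{lem.gauss}
Let $\xi,\xi'$ be independent standard Gaussian vectors that are also conditionally independent given $\tau$. For every matrix $A$ of matching dimensions,
\[
\EE\big[\{\EE(\xi^\top A\xi'\mid\tau)\}^2\big]\le2\|A\|^2\,\MI(\xi,\xi';\tau).
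\]
\end{lemma}

The first theorem identifies the exact posterior given the record. Even when $B=0$, the likelihood behind this posterior is a sum over all $K!$ orderings of the subsequences.

\begin{theorem}[The divide-and-conquer posterior]\label{thm.main}
Suppose Assumptions 1--4 hold, $m$ is fixed and $K\to\infty$. There is a sequence $q_K\to\infty$ with $q_K=O(\log K)$ for which Algorithm~\ref{alg} satisfies $\EE\|\widehat\Gamma-J(\theta)^{-1}\|\to0$, and for which the following statements hold for every sequence of pooled procedures using $o(K)$ bits.
\begin{enumerate}
\item[(a)] For every $\theta\in\Theta$, $K^{-1}\FI_\tau(\theta)\to J(\theta)$.
\item[(b)] The posterior given the record merges with the output of Algorithm~\ref{alg}:
\[
\EE\,\KL\big(\Pi(\cdot\mid\tau)\,\big\|\,\overline\Pi\big)\to0,
\qquad
K\,\EE\,\W_2^2\big(\Pi(\cdot\mid\tau),\overline\Pi\big)\to0 .
\]
\end{enumerate}
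\end{theorem}

Thus one round of averages is asymptotically sufficient for the unordered data and all further messages together. The next result measures what has been lost.

\begin{theorem}[Exact cost of cutting]\label{thm.cost}
Suppose Assumptions 1--4 hold and $m$ is fixed. Let $\widehat\Pi$ be the distribution returned by any sequence of procedures, pooled or not, using $o(K)$ bits. Then
\begin{align}
\liminf_{K\to\infty}\EE\,\KL(\Pi_T\,\|\,\widehat\Pi)&\ge\frac12\int\log\frac{\det I(\theta)}{\det J(\theta)}\,\Pi_0(\dd\theta),\label{eq.KL}\\
\liminf_{K\to\infty}K\,\EE\,\W_2^2(\Pi_T,\widehat\Pi)&\ge\int\tr\{J(\theta)^{-1}-I(\theta)^{-1}\}\,\Pi_0(\dd\theta).\label{eq.W}
\end{align}
Algorithm~\ref{alg} attains \eqref{eq.KL} as a limit. A Gaussian with the same mean and a different covariance, computed from the same sums, attains \eqref{eq.W} as a limit.
\end{theorem}

This is a dichotomy. If $I=J$ almost everywhere under the prior, one round recovers the full posterior. Otherwise any sequence of procedures for which either error tends to zero must have $\liminf B/K>0$.

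\begin{remark}
The restriction to $o(K)$ bits cannot be dropped. For a finite alphabet, $O(K)$ bits publish the whole ordered series. More practically, the theorems do not restrict schemes in which every node passes boundary data to its neighbor. They show that an exchange of that total size is necessary to improve on Algorithm~\ref{alg}.
\end{remark}

Our last result is nonasymptotic and allows any $m$. For $\beta>1/2$, let $\mathcal F_\beta$ be the class of centered stationary Gaussian series whose autocovariances satisfy $\sum_{j\ge1}j^{2\beta}\gamma_j^2\le1$ and $1/2\le\sum_{j\in\ZZ}\gamma_je^{ij\omega}\le2$ for all $\omega$. The loss $\sum_{j\ge0}(\widehat\gamma_j-\gamma_j)^2$ is equivalent to the integrated squared error of the spectral density.

\begin{theorem}[Gaussian series with any subsequence length]\label{thm.gauss}
Consider procedures that are not pooled and use $B$ bits.
\begin{enumerate}
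\item[(a)] Let $X_{1:T}\sim\N(0,\Sigma)$, not necessarily stationary, where $\Sigma\succeq\lambda\,\Id$, $\lambda>0$, and $\Sigma$ is continuously differentiable in a scalar $\theta$. There is a unique decomposition $\partial_\theta\Sigma=\Sigma M\Sigma+A$ into symmetric matrices, where $M$ is block diagonal along the subsequences and $A$ has zero diagonal blocks. Every procedure satisfies
\[
\FI_\tau(\theta)^{1/2}\le\big\{\tfrac12\tr(M\Sigma M\Sigma)\big\}^{1/2}+4\lambda^{-1}\|A\|(B\log2)^{1/2}.
\]
\item[(b)] Let $m\ge2$ and $B\ge C_0\min\{m,T^{1/(2\beta+1)}\}\log T$, for a sufficiently large absolute constant $C_0$. Up to factors depending only on $\beta$, the minimax risk over $\mathcal F_\beta$ among these procedures is
\[
T^{-2\beta/(2\beta+1)}+\min\big\{m^{-2\beta},\,B^{-2\beta/(2\beta+1)}\big\}.
\]
\end{enumerate}
\end{theorem}

The first term in (a) is the norm of the projection of the score onto sums of quadratic forms of single subsequences. In (b), the term $m^{-2\beta}$ comes from averaging autocovariances within subsequences. The term $B^{-2\beta/(2\beta+1)}$ comes from publishing one stretch of about $B$ observations. So if $m\le B^{1/(2\beta+1)}$, no interactive scheme has a better rate than subsampling.

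\section{Examples}

\subsection{Observed Markov chains}

Suppose $X_t$ is itself a Markov chain and the assumptions hold with $Z_k=Y_k$. Let $h_1(X_0,X_1)$ be its one-step score, and let $r$ be the componentwise residual of $h_1$ after projection onto $L^2(X_0)+L^2(X_1)$. This sum is closed because $\rho<1$. Then
\begin{equation}\label{eq.markov}
I=m\,\EE_\theta(h_1h_1^\top),\qquad J=I-\EE_\theta(rr^\top).
\end{equation}
Indeed, $\EE_\theta(r\mid X_0)=\EE_\theta(r\mid X_1)=0$. By the Markov property, $r$ is uncorrelated with every function of the past $X_{\le0}$ and every function of the future $X_{\ge1}$. It is therefore uncorrelated with its own shifts and with all functions of single subsequences. Since $h-r$ is a sum of such functions, \eqref{eq.markov} follows from the description of $J$ as a projection in Appendix~\ref{app.prelim}. Each cut thus destroys the information $\EE_\theta(rr^\top)$, whatever the value of $m$.

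Take $X_t=\varphi X_{t-1}+\varepsilon_t$ with standard Gaussian innovations, $|\varphi|<1$ and $m\ge2$. With $c=\varphi/(1+\varphi^2)$,
\[
r=X_0X_1-c(X_0^2+X_1^2-1)=\frac{1-\varphi^2}{1+\varphi^2}X_0\varepsilon_1-c(\varepsilon_1^2-1).
\]
This has conditional mean zero given $X_0$ and, by reversibility, given $X_1$. Its variance is $1/(1+\varphi^2)$, and $I=m/(1-\varphi^2)$. This proves the formula in Section 1. The optimal local statistic is
\[
\sum_{t=2}^mX_{t-1}X_t-\varphi\sum_{t=1}^mX_t^2+c\,(X_1^2+X_m^2).
\]
The score of the subsequence likelihood has $\varphi$ in place of $c$, so it is suboptimal unless $\varphi=0$.

\citet{ou} observe in simulations that DC-BATS deteriorates as persistence increases. In this example the unavoidable relative loss moves in the opposite direction, and vanishes as $|\varphi|\to1$.

\subsection{Stochastic volatility}

Let $X_t=e^{U_t/2}\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians and $U_t$ is an independent Gaussian autoregression of order one. Its mean, its positive variance and its coefficient $\varphi\in(-1,1)$ are unknown. Let $Z_k$ collect the pairs $(U_t,X_t)$ in subsequence $k$, and let $m\ge2$. The maximal correlation is $|\varphi|$, all densities are positive and continuous, and the scores are quadratic in the $U_t$. The mean, variance and lag-one covariance of $\log X_t^2$ form an injective function of the parameter with nonsingular Jacobian. Theorems~\ref{thm.main} and~\ref{thm.cost} therefore apply for every prior as in Assumption~\ref{as.id}.

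\section{Discussion}

At fixed subsequence length, and under Assumptions 1--4, elaborate merging rules and sublinear communication add nothing asymptotically to one round of well-chosen averages. The remaining error can be reduced only by lengthening the subsequences or by exchanging a number of bits proportional to the number of cuts.

The results have limits. Theorems~\ref{thm.main} and~\ref{thm.cost} give no rate of convergence and no explicit $q_K$. Their statements about posteriors are averaged over the prior, whereas the information limit holds at every parameter value. They assume a correct model, and Assumption~\ref{as.smooth} excludes the usual Markov representations of moving-average and GARCH models. Theorem~\ref{thm.gauss}(a) covers Gaussian moving averages with spectrum bounded below, but only without pooling. We have not determined the optimal accuracy when $B/K$ tends to a positive constant.

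\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. In Appendices~\ref{app.prelim}--\ref{app.upper} we fix $\theta\in\Theta$, and all expectations are under $\PP_\theta$.

\subsection{Proof of Lemma~\ref{lem.gauss}}

We may assume that $\|A\|=1$ and that the mutual information is finite. Let $\Gamma,\Gamma'$ be the conditional covariance matrices of $\xi,\xi'$ given $\tau$. The Gaussian maximizes entropy for a given covariance, so
\[
-\EE\tr\log\Gamma-\EE\tr\log\Gamma'\le2\,\MI(\xi,\xi';\tau).
\]
Also $\EE\Gamma\preceq\Id$. Hence $\log\Gamma$ is integrable and $\EE\log\Gamma\preceq\EE\Gamma-\Id\preceq0$. The same holds for $\Gamma'$.

Let $a_{ij}$ be the entries of $A$ in eigenbases of $\Gamma$ and $\Gamma'$, with eigenvalues $c_i$ and $c_j'$. Conditional independence and the inequality $x\ge1+\log x$ give
\[
\var(\xi^\top A\xi'\mid\tau)\ge\sum_{i,j}a_{ij}^2c_ic_j'
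\ge\tr(AA^\top)+\tr(AA^\top\log\Gamma)+\tr(A^\top A\log\Gamma').
\]
Take expectations. Since $AA^\top\preceq\Id$ and $\EE\log\Gamma\preceq0$, we have $\tr(AA^\top\EE\log\Gamma)\ge\EE\tr\log\Gamma$, and likewise for $\Gamma'$. The expected conditional variance is therefore at least $\tr(AA^\top)-2\,\MI(\xi,\xi';\tau)$. The variable $\xi^\top A\xi'$ has mean zero and variance $\tr(AA^\top)$, so the law of total variance completes the proof. \qed

\subsection{Preliminaries}\label{app.prelim}

Call $f\in L^2$ \emph{local} if it is a function of $Z_{a:b}$ for some finite $a\le b$. Extend \eqref{eq.inner} to local functions and put
\[
\SK f=K^{-1/2}\sum_{t=1}^K(f^{(t)}-\EE_\theta f).
\]
The transition operator $P$ has norm at most $\rho$ on centered functions. So a function of $Z_{\le t}$ and a function of $Z_{\ge t+j}$ have correlation at most $\rho^j$ in absolute value. It follows that
\begin{equation}\label{eq.upperframe}
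\|\SK f\|_2\le C(b-a+1)^{1/2}\|f\|_2,\qquad\|\SK f\|_2^2\to\langle f,f\rangle .
\end{equation}
Adding or removing a bounded number of terms changes $\SK f$ by $O(K^{-1/2})$ in $L^2$. We do this without comment.

For centered $f_j\in L^2$ we also have the known lower bound \citep{peligrad}
\begin{equation}\label{eq.lowerframe}
\Big\|\sum_{j=0}^nf_j(Z_j)\Big\|_2^2\ge\frac{1-\rho}{1+\rho}\sum_{j=0}^n\|f_j\|_2^2 .
\end{equation}
To see this, put $g_{n+1}=0$ and $g_j=f_j+Pg_{j+1}$. The sum equals $g_0(Z_0)+\sum_{j\ge1}\{g_j(Z_j)-Pg_j(Z_{j-1})\}$. These terms are orthogonal, so its squared norm is at least $(1-\rho^2)\sum\|g_j\|_2^2$. Finally, $\sum\|f_j\|_2^2\le(1+\rho)^2\sum\|g_j\|_2^2$.

The score of $Z_{a:b}$ is $S_{a:b}=s^{(a)}+\sum_{t=a}^{b-1}h^{(t)}$. For a bounded function $f$ of $Z_{a:b}$, the map $\theta\mapsto\EE_\theta f$ is continuously differentiable on $O$, and on $\Theta$
\begin{equation}\label{eq.deriv}
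\nabla_\theta\EE_\theta f=\EE_\theta(fS_{a:b})=\langle h,f\rangle .
\end{equation}
Indeed, let $p_\theta$ be the density of $Z_{a:b}$. By Scheff\'e's lemma, $p_\theta^{1/2}$ is continuous in $L^2$. The function $S_{a:b}\,p_\theta^{1/2}$ is pointwise continuous and locally bounded in $L^2$, hence weakly continuous. So $\int f\nabla p_\theta$ is continuous, and Fubini's theorem identifies it as the gradient. Taking $f=1$ shows that $s$ and $h$ are centered. Letting $a\to-\infty$ and $b\to\infty$ with $f$ fixed gives the second equality. That equality extends to all $f\in L^2(Z_{a:b})$ by continuity.

By \eqref{eq.deriv}, the supremum in \eqref{eq.J} over a linear space of functions is the squared norm of the projection of $v^\top h$ onto the closure of that space, in the Hilbert space defined by $\langle\cdot,\cdot\rangle$. In particular $J$ and $I$ are quadratic forms, bounded uniformly on $\Theta$. By \eqref{eq.upperframe} and \eqref{eq.lowerframe}, this norm is equivalent to $\|\cdot\|_2$ on centered functions of $Y_1$. The projection defining $J$ is therefore an actual function $\phi_v\in L^2(Y_1)$:
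\begin{equation}\label{eq.proj}
\langle v^\top h-\phi_v,f\rangle=0\quad\text{for all }f\in L^2(Y_1),\qquad\langle\phi_v,\phi_v\rangle=v^\top Jv .
\end{equation}

\subsection{Interactions that the record cannot see}

Let $V=(V_0,\dots,V_{n+1})=(Z_0,Y_1,\dots,Y_n,Z_{n+1})$. Take a product set $Q$ of positive measure from Assumption~\ref{as.pos}, with $\kappa\ge\eta>0$ on $Q$. For $0\le k<l\le n+1$, a \emph{$(k,l)$-test function} is a function
\[
e=\kappa(V)^{-1}\prod_{j=0}^{n+1}a_j(V_j),
\]
where $|a_j|\le1$, $a_j$ vanishes off $Q_j$, and $\int a_k\,\dd\mu_k=\int a_l\,\dd\mu_l=0$. It is bounded and centered. We call it \emph{interior} if $1\le k<l\le n$.

\begin{lemma}\label{lem.invisible}
For each interior test function $e$ there is a constant $C_e$ such that every pooled procedure using $B$ bits satisfies
\[
\|\EE_\theta(\SK e\mid\tau)\|_2^2\le C_e\{B+\log(K+1)\}/K .
\]
\end{lemma}

\begin{proof}
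Discard the shifts whose windows leave $\{1,\dots,K\}$, and split the rest into residue classes modulo $n+1$. By the triangle inequality it suffices to treat one class. Its windows, indexed by $i$, have disjoint interiors. Write $V^i$ for the copy of $V$ in window $i$.

\emph{Reduction to independent variables.} Given the chain, mark the windows independently, window $i$ with probability $\eta\mathbf 1_Q(V^i)/\kappa(V^i)$. For marked $i$, put $U_i=V^i_k$ and $U_i'=V^i_l$. Let $\mathcal G$ be generated by $R$, the marks, the states at all window endpoints, and all of $Y_1,\dots,Y_K$ except the $U_i$ and $U_i'$.

Given the endpoint states, the window interiors are independent of one another and of the rest of the chain. On the event that window $i$ is marked, $V^i$ has density $\eta\mathbf 1_Q$ with respect to $\mu$. So, given $\mathcal G$, all the $U_i$ and $U_i'$ are independent, with laws $\mu_k(\cdot\mid Q_k)$ and $\mu_l(\cdot\mid Q_l)$.

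For marked $i$, draw a sign with conditional mean $a_k(U_i)$ and multiply it by the absolute value of a standard Gaussian variable. Call the result $\xi_i$. Construct $\xi_i'$ from $a_l(U_i')$ in the same way, using fresh randomness throughout. Because $a_k$ and $a_l$ are centered, $\xi$ and $\xi'$ are independent standard Gaussian vectors given $\mathcal G$. The numbers $c_i=\prod_{j\ne k,l}a_j(V^i_j)$ lie in $[-1,1]$ and are $\mathcal G$-measurable. Averaging over the auxiliary randomness gives
\begin{equation}\label{eq.reduce}
\EE_\theta\Big\{\sum_ie(V^i)\Bigm|\tau\Big\}
=\frac{\pi}{2\eta}\,\EE_\theta\Big(\sum_{i\text{ marked}}c_i\xi_i\xi_i'\Bigm|\tau\Big).
\end{equation}

\emph{Reduction to two parties.} Work conditionally on $\mathcal G$. Let $\tau'$ begin with the multiset $\mathcal U$ of the $U_i$ and the multiset $\mathcal U'$ of the $U_i'$. At each step of the procedure, append two partial sums modulo $2^\ell$: one over the nodes holding the $U_i$, and one over all other nodes. Then $(\mathcal G,\tau')$ determines $\tau$, including $\mathcal M$. Each entry of $\tau'$ is a function of the earlier entries and of either $U$ alone or $U'$ alone. By induction, $(U,\xi)$ and $(U',\xi')$ are conditionally independent given $\tau'$.

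The pairs $(U_i,\xi_i)$ are independent and identically distributed. Given $\mathcal U$ and the number of positive coordinates of $\xi$, the positions of those coordinates are therefore uniform. Hence $\xi$ and $\mathcal U$ are independent given that number, and $\MI(\xi;\mathcal U)\le\log(K+1)$. The same holds for $\xi'$ and $\mathcal U'$. The partial sums occupy at most $2B$ bits, so
\[
\MI(\xi,\xi';\tau')\le2\log(K+1)+2B\log2 .
\]
Apply Lemma~\ref{lem.gauss} with $A=\mathrm{diag}(c_i)$, average over $\mathcal G$, and use Jensen's inequality in \eqref{eq.reduce}.
\end{proof}

\subsection{The upper bound on information}\label{app.upper}

The next lemma is the central step. We show that a limiting statistic that cannot see any interior test function must be additive over the subsequences.

\begin{lemma}\label{lem.upper}
For pooled procedures using $o(K)$ bits and every $v\in\RR^d$,
\[
\limsup_K K^{-1}v^\top\FI_\tau(\theta)v\le v^\top J(\theta)v .
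\]
\end{lemma}

\begin{proof}
Put $u=v^\top h-\phi_v$, a function of $(Z_0,Z_1)$. In $L^2$ we have $K^{-1/2}v^\top S_{1:K}=\SK\phi_v+\SK u+o(1)$. By \eqref{eq.proj}, it suffices to prove that $\EE_\theta(\SK u\mid\tau)\to0$ in $L^2$.

Suppose this fails. Along a subsequence there are centered $\tau$-measurable variables $F_K$ with $\|F_K\|_2=1$ such that $\EE_\theta(F_K\SK u)$ is bounded below by a positive constant. For local $f$, define
\[
\Lambda(f)=\lim\EE_\theta(F_K\,\SK f),
\]
taking the limit along a fixed free ultrafilter on the subsequence. The functional $\Lambda$ is linear and shift invariant, vanishes on constants, and satisfies $\Lambda(u)>0$. By \eqref{eq.upperframe},
\begin{equation}\label{eq.Lambda}
|\Lambda(f)|\le C(b-a+1)^{1/2}\|f\|_2,\qquad f\in L^2(Z_{a:b}).
\end{equation}

Let $V_{a,b}=(Z_a,Y_{a+1},\dots,Y_{b-1},Z_b)$. Given $V_{a,b}$, the segment $Z_{a:b}$ is independent of $R$ and of the subsequences outside the window. Hence $\Lambda(f)=\Lambda\{\EE_\theta(f\mid V_{a,b})\}$ for $f\in L^2(Z_{a:b})$. The Riesz theorem gives a centered $G_{a,b}\in L^2(V_{a,b})$ such that
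\begin{equation}\label{eq.G}
\Lambda(f)=\EE_\theta(fG_{a,b})\ \text{ for }f\in L^2(Z_{a:b}),\qquad\|G_{a,b}\|_2\le C(b-a+1)^{1/2}.
\end{equation}

We will twice use a truncation device familiar from optimal transport duality. Let $[x]_N$ be $x$ clipped to $[-N,N]$. Clipping is odd and 1-Lipschitz, so
\begin{equation}\label{eq.clip}
\big|[x]_N+[y]_N\big|\le|x+y| .
\end{equation}

\emph{Step 1: interior mixed differences vanish.} Write $G=G_{0,n+1}$. Suppose that $\Lambda$ vanishes on all $(k,l)$-test functions, so that $\int G\prod_ja_j\,\dd\mu=0$ for each of them. Since $\kappa\ge\eta$ on $Q$, the restriction of $G$ to $Q$ is in $L^2(\mu)$. Let $\mathsf E_k$ average over coordinate $k$ under $\mu_k(\cdot\mid Q_k)$. The products $\prod_ja_j$ span a dense subspace of the range of the projection $(1-\mathsf E_k)(1-\mathsf E_l)$. Hence $(1-\mathsf E_k)(1-\mathsf E_l)G=0$ on $Q$.

For two points $x,x'$, let $\Delta_k$ be the difference caused by replacing $x_k$ with $x_k'$. Letting $Q$ increase, we obtain
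\begin{equation}\label{eq.mixed}
\Delta_k\Delta_lG=0\qquad\text{for $\mu\otimes\mu$-almost every }(x,x').
\end{equation}
By Lemma~\ref{lem.invisible}, this holds for every interior pair in every window.

Now let $\mathcal A,\mathcal A'$ be disjoint sets of interior coordinates. Replacing their coordinates one at a time and summing \eqref{eq.mixed} gives $\Delta_{\mathcal A}\Delta_{\mathcal A'}G=0$ almost everywhere. Fixing a suitable $x'$ by Fubini's theorem, we can write
\begin{equation}\label{eq.split}
G=G'+G''\quad\text{almost surely},
\end{equation}
where $G'$ does not involve the coordinates in $\mathcal A$, and $G''$ does not involve those in $\mathcal A'$.

\emph{Step 2: the endpoints.} Let $e$ be a $(k,l)$-test function with $k=0$ or $l=n+1$. We show that $\Lambda(e)=0$ by placing it inside a larger window. Fix $i\ge1$. If $k=0$, replace $a_0(Z_0)$ by
\[
\tilde a_0=a_0(Z_0)-\mathbf 1_{Q_0}(Z_0)\,r_i,
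\qquad
r_i=\frac{\EE_\theta\{a_0(Z_0)\mid Z_{-i}\}}{\PP_\theta(Z_0\in Q_0\mid Z_{-i})},
\]
with $0/0=0$. Then $|r_i|\le1$ and $\EE_\theta(\tilde a_0\mid Z_{-i})=0$. The numerator of $r_i$ has norm at most $\rho^i$. By Chebyshev's inequality, the denominator is below $\mu_0(Q_0)/2$ with probability $O(\rho^{2i})$. Thus $\|r_i\|_2=O(\rho^i)$. If $l=n+1$, modify $a_{n+1}$ in the same way using $Z_{n+1+i}$.

Call the resulting bounded function $e_i$. We have $\|e-e_i\|_2=O(\rho^i)$, so \eqref{eq.Lambda} gives $\Lambda(e-e_i)=O(i^{1/2}\rho^i)\to0$ as $i\to\infty$.

Take $\mathcal A=\{-i+1,\dots,0\}$ if $k=0$, and $\mathcal A=\{k\}$ otherwise. Take $\mathcal A'=\{n+1,\dots,n+i\}$ if $l=n+1$, and $\mathcal A'=\{l\}$ otherwise. These are disjoint sets of interior coordinates of $V_{-i,n+1+i}$. By the Markov property, the vector
\[
(Z_{-i:0},\,Y_1,\dots,Y_n,\,Z_{n+1:n+1+i})
\]
has density $\kappa(V)$ with respect to the product of the laws of its $n+2$ displayed components. This density cancels the denominator of $e_i$.

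Let $g$ be a bounded function of $V_{-i,n+1+i}$ that does not involve $\mathcal A$. Then $\EE_\theta(e_ig)=0$. For $k\ge1$, this follows by integrating $a_k$ under the product law. For $k=0$, the function $g$ depends on the left segment only through $Z_{-i}$, and $\EE_\theta(\tilde a_0\mid Z_{-i})=0$. The same argument applies to $\mathcal A'$. Decompose $G_{-i,n+1+i}$ as in \eqref{eq.split}. By \eqref{eq.clip} and dominated convergence,
\[
\Lambda(e_i)=\lim_{N\to\infty}\EE_\theta\big\{e_i([G']_N+[G'']_N)\big\}=0 .
\]
Hence $\Lambda(e)=0$, and \eqref{eq.mixed} holds for all pairs $0\le k<l\le n+1$.

\emph{Step 3: additivity.} Changing one coordinate at a time from a suitable fixed $x'$ now gives
\[
G=G_{0,n+1}=\sum_{j=0}^{n+1}f_j(V_j)\quad\text{almost surely},
\]
for measurable functions $f_j$. We check that they are square integrable. Fix $j$, and put $G'=\sum_{t\le j}f_t(V_t)$ and $G''=G-G'$. These are functions of $Z_{\le j}$ and $Z_{\ge j+1}$. The correlation bound and \eqref{eq.clip} give
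\[
(1-\rho)\var([G']_N)\le\var([G']_N+[G'']_N)\le\|G\|_2^2 .
\]
By Fatou's lemma, the difference of two independent copies of $G'$ is in $L^2$. Thus $G'\in L^2$, and so every $f_j\in L^2$. We may take the $f_j$ centered. Then \eqref{eq.lowerframe} and \eqref{eq.G} imply $\sum_j\|f_j\|_2^2\le Cn$, with $C$ independent of $n$.

\emph{Step 4: the contradiction.} Let $\bar u=\sum_{t=0}^nu^{(t)}$, a function of $Z_{0:n+1}$. For $1\le j\le n$, \eqref{eq.proj} says that $\sum_{t\in\ZZ}\cov_\theta\{u^{(t)},f_j(Y_j)\}=0$. Bounding the terms with $t<0$ or $t>n$ gives
\[
|\EE_\theta\{\bar uf_j(V_j)\}|\le C(\rho^j+\rho^{n+1-j})\|f_j\|_2 .
\]
For $j=0$ and $j=n+1$, the same bound follows directly from mixing. By shift invariance and the Cauchy--Schwarz inequality,
\[
(n+1)\Lambda(u)=\EE_\theta(\bar uG)\le C\Big(\sum_j\|f_j\|_2^2\Big)^{1/2}\le Cn^{1/2}.
\]
Letting $n\to\infty$ contradicts $\Lambda(u)>0$.
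\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

We pass from information to posteriors in a form that also applies to the full data. Let $\psi_1,\psi_2,\dots$ be bounded functions, each depending on finitely many subsequences, that include all the indicators $\mathbf 1\{Y_1\in E_j\}$. Define $H(\theta)$ by \eqref{eq.J} with $f$ in their linear span. Run Algorithm~\ref{alg} with these functions, taking $\bar\psi_j$ to be the average of the shifts of $\psi_j$ that lie within the sample.

\begin{lemma}\label{lem.bvm}
There is a sequence $q_K\to\infty$ with $q_K=O(\log K)$ such that $c\,\Id\preceq\widehat\Gamma\preceq C\,\Id$, $\EE\|\widehat\Gamma-H(\theta)^{-1}\|\to0$, and the following holds. Let $\tau$ be any sequence of statistics of $(Y_{1:K},R)$ that determine the averages $\bar\psi_j$ and satisfy
\begin{equation}\label{eq.hyp}
\limsup_KK^{-1}v^\top\FI_\tau(\theta)v\le v^\top H(\theta)v\qquad(\theta\in\Theta,\ v\in\RR^d).
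\end{equation}
Then $K^{-1}\FI_\tau\to H$ on $\Theta$, and the two limits in Theorem~\ref{thm.main}(b) hold.
\end{lemma}

\begin{proof}
\emph{The moment map.} By \eqref{eq.deriv} and uniform mixing, $D$ and $\Omega$ are continuous on $\Theta$. Moreover,
\[
v^\top J_qv=\sup_{x\in\RR^q}\big\{2x^\top Dv-\langle x^\top\psi,x^\top\psi\rangle-\|x\|^2/q\big\}\ \uparrow\ v^\top Hv\qquad(q\to\infty).
\]
For each $\theta\in\Theta$ and unit vector $v$, some $j$ has $v^\top\nabla\nu_j(\theta)\ne0$. Otherwise the score of $Y_1$ in direction $v$ would vanish, contrary to Assumption~\ref{as.id}. By compactness, finitely many indices give $\|Dv\|\ge c\|v\|$ throughout $\Theta$. They therefore separate nearby parameters at a linear rate. Finitely many more separate the compact set of remaining pairs. So for all $q$ beyond some $q_0$, and all $\theta,\theta'\in\Theta$,
\[
\|\nu(\theta)-\nu(\theta')\|\ge c\|\theta-\theta'\|,
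\qquad c\,\Id\preceq J_{q_0}\preceq J_q\preceq H\preceq C\,\Id .
\]

\emph{Linearization.} Fix $q\ge q_0$. Put $S=S_{1:K}$, $\delta=\bar\psi-\nu(\theta)$ and $\zeta=K^{1/2}\widehat\Gamma^{-1}(\widehat\theta-\theta)$. We have $\EE_\theta(\delta S^\top)=D$ by \eqref{eq.deriv}, and $K\cov_\theta(\delta)\to\langle\psi,\psi^\top\rangle\preceq\Omega$. Expanding a square shows that
\[
K^{-1}v^\top\FI_\tau v\ge2x^\top Dv-K\var_\theta(x^\top\delta)\qquad\text{for all }x .
\]
Together with \eqref{eq.hyp}, and on letting $q\to\infty$, this proves $K^{-1}\FI_\tau\to H$.

The definition of $\tilde\theta$ gives $\|\tilde\theta-\theta\|\le C\|\delta\|$, and that of $\widehat\theta$ gives
\[
\zeta=K^{1/2}(D^\top\Omega^{-1})(\tilde\theta)\big\{\delta+\nu(\theta)-\nu(\tilde\theta)-D(\tilde\theta)(\theta-\tilde\theta)\big\}.
\]
The fourth-moment bound for bounded geometrically mixing sequences \citep{yokoyama} gives $\EE_\theta\|\delta\|^4\le C_qK^{-2}$ on $\Theta$. By uniform continuity, $\zeta-K^{1/2}(D^\top\Omega^{-1})(\theta)\delta\to0$ in mean square. Therefore
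\[
b(K,q):=\EE\big(\|\zeta\|^2-2K^{-1/2}S^\top\zeta\big)
\quad\text{satisfies}\quad
\limsup_Kb(K,q)\le-\int\tr J_q\,\dd\Pi_0 .
\]
Also $\EE\|\widehat\Gamma-J_q(\theta)^{-1}\|\to0$. Neither quantity involves $\tau$. We can thus choose $q_K\ge q_0$, growing as slowly as we like and independently of $\tau$, so that
\[
\limsup_Kb(K,q_K)\le-\int\tr H\,\dd\Pi_0,\qquad\EE\|\widehat\Gamma-H(\theta)^{-1}\|\to0 .
\]
The variable $\zeta$ is a function of $(\theta,\tau)$, and $K^{-1}\tr\FI_\tau\le K^{-1}\EE_\theta\|S\|^2\le C$. By \eqref{eq.hyp} and the reverse Fatou lemma,
\begin{equation}\label{eq.score}
\EE\|K^{-1/2}S_\tau-\zeta\|^2=K^{-1}\int\tr\FI_\tau\,\dd\Pi_0+b(K,q_K)\to0 .
\end{equation}

\emph{The posterior.} Fix $\theta_*\in\Theta$. The density of $\Pi(\cdot\mid\tau)$ is proportional to
\[
\EE_{\theta_*}\big\{\pi_0(\theta)\,p_\theta(Z_{1:K})/p_{\theta_*}(Z_{1:K})\bigm|\tau\big\}.
\]
By Fubini's theorem it is almost surely weakly differentiable, with logarithmic gradient $\nabla\log\pi_0+S_\tau$. The density of $\overline\Pi$ has logarithmic gradient $K^{1/2}\zeta$.

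We use the Gaussian logarithmic Sobolev inequality \citep{gross} and transport inequality \citep{talagrand}. For a Gaussian law $\Phi$ with covariance $\Gamma$ and a law $\Psi$ with a weakly differentiable density, they state that
\[
\KL(\Psi\|\Phi)\le\frac{\|\Gamma\|}2\int\Big\|\nabla\log\frac{\dd\Psi}{\dd\Phi}\Big\|^2\dd\Psi,
\qquad
\W_2^2(\Psi,\Phi)\le2\|\Gamma\|\,\KL(\Psi\|\Phi).
\]
The first inequality, \eqref{eq.score} and Assumption~\ref{as.id} give
\[
\EE\,\KL\big(\Pi(\cdot\mid\tau)\|\overline\Pi\big)\le C\,\EE\big\|K^{-1/2}\nabla\log\pi_0+K^{-1/2}S_\tau-\zeta\big\|^2\to0 .
\]
The second gives the Wasserstein limit.
\end{proof}

For $\psi_j=\mathbf 1\{Y_1\in E_j\}$, the span is dense in $L^2(Y_1)$, so $H=J$. The averages are functions of $\mathcal M$, and Lemma~\ref{lem.upper} verifies \eqref{eq.hyp}. This proves Theorem~\ref{thm.main}. \qed

\subsection{Proof of Theorem~\ref{thm.cost}}

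\emph{The full posterior.} Let the $\psi_j$ enumerate all products $\prod_{t=1}^n\mathbf 1\{Y_t\in E_{j_t}\}$, so that $H=I$. We verify \eqref{eq.hyp} for $\tau=X_{1:T}$. Fix $\theta$ and $v$, and let $f=\EE_\theta(v^\top S_{1:n}\mid Y_{1:n})$. Its variance $\iota_n$ is the information in $Y_{1:n}$ in direction $v$. By \eqref{eq.deriv}, $\langle v^\top h,f\rangle=\iota_n$.

Split the shifts of $f$ into residue classes modulo $n+g$, for an integer $g\ge1$. Within a class, copies that are $j$ places apart have correlation at most $\rho^{jg}$. The triangle inequality over classes gives
\[
\langle f,f\rangle\le(n+g)\,\iota_n\,\frac{1+\rho^g}{1-\rho^g}.
\]
Since $f$ lies in the closed subspace that defines $I$, we have $\iota_n^2\le(v^\top Iv)\langle f,f\rangle$. Letting $n\to\infty$ and then $g\to\infty$ yields $\limsup\iota_n/n\le v^\top Iv$. Lemma~\ref{lem.bvm} therefore shows that $K^{-1}\FI_{X_{1:T}}\to I$. It also approximates $\Pi_T$ by a Gaussian $\N(\theta^\circ,\Gamma^\circ/K)$, with $\Gamma^\circ\to I(\theta)^{-1}$ in mean.

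\emph{Moments and entropy.} We may assume that the procedure is pooled, since it can ignore $\mathcal M$. Let $\theta_\tau$ and $\theta_X$ be the posterior means given $\tau$ and given $X_{1:T}$. Means and root mean squares are Lipschitz in $\W_2$. The Wasserstein limits therefore give $K\EE\|\theta_\tau-\widehat\theta\|^2\to0$, $K\EE\|\theta_X-\theta^\circ\|^2\to0$, and
\begin{equation}\label{eq.risk}
K\,\EE\|\theta-\theta_\tau\|^2\to\int\tr J^{-1}\dd\Pi_0,
\qquad
K\,\EE\|\theta-\theta_X\|^2\to\int\tr I^{-1}\dd\Pi_0 .
\end{equation}
They also give $K\,\EE\{(\theta-\widehat\theta)^\top\widehat\Gamma^{-1}(\theta-\widehat\theta)\}\to d$. Combining this with the Kullback--Leibler limit, the posterior density satisfies
\begin{equation}\label{eq.entropy}
\EE\log\pi(\theta\mid\tau)=\frac d2\log\frac K{2\pi e}+\frac12\int\log\det J\,\dd\Pi_0+o(1).
\end{equation}
The same expansion holds for $\pi(\theta\mid X_{1:T})$, with $I$ in place of $J$.

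\emph{Kullback--Leibler error.} Since $\widehat\Pi$ is a function of $\tau$,
\[
\EE\,\KL(\Pi_T\|\widehat\Pi)=\EE\log\frac{\pi(\theta\mid X_{1:T})}{\pi(\theta\mid\tau)}+\EE\,\KL\big(\Pi(\cdot\mid\tau)\|\widehat\Pi\big).
\]
By \eqref{eq.entropy}, the first term tends to the right side of \eqref{eq.KL}. The second is nonnegative, and tends to zero when $\widehat\Pi=\overline\Pi$.

\emph{Wasserstein error.} The distance $\W_2$ is at least the distance between the means, and $\theta_\tau=\EE(\theta_X\mid\tau)$. Hence
\[
\EE\,\W_2^2(\Pi_T,\widehat\Pi)\ge\EE\|\theta_X-\theta_\tau\|^2=\EE\|\theta-\theta_\tau\|^2-\EE\|\theta-\theta_X\|^2 .
\]
Now \eqref{eq.risk} gives \eqref{eq.W}.

To attain this bound, put $\widehat M=\EE\{I(\theta)^{-1/2}\mid\widehat\theta\}$. The estimator $\widehat\theta$ is consistent, and $I^{-1/2}$ can be approximated in $L^2(\Pi_0)$ by bounded continuous functions. So $\widehat M-I(\theta)^{-1/2}\to0$ in mean square. Take $\widehat\Pi=\N(\widehat\theta,\widehat M^2/K)$, and couple it to $\N(\theta^\circ,\Gamma^\circ/K)$ through a common standard Gaussian vector. This gives
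\[
K\,\EE\,\W_2^2(\Pi_T,\widehat\Pi)\le K\,\EE\|\theta_X-\theta_\tau\|^2+o(1),
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm.gauss}}

(a) Give symmetric matrices the inner product $\tr(\Sigma^{-1}A_1\Sigma^{-1}A_2)$. The orthogonal complement of $\{\Sigma M\Sigma:M\text{ block diagonal}\}$ consists of the matrices with zero diagonal blocks. This gives the decomposition. The score is linear in $\partial_\theta\Sigma$, and the part due to $\Sigma M\Sigma$ has variance $\frac12\tr(M\Sigma M\Sigma)$.

To bound the other part, write $X=X'+\lambda^{1/2}\xi$, where $X'\sim\N(0,\Sigma-\lambda\Id)$ and $\xi\sim\N(0,\Id)$ are independent. As $\tr A=0$, the part of the score due to $A$ is
\[
\tfrac12\{X^\top\Sigma^{-1}A\Sigma^{-1}X-\tr(\Sigma^{-1}A)\}=(2\lambda)^{-1}\EE_\theta(\xi^\top A\xi\mid X).
\]
Assign the nodes to groups $1$ and $2$ by independent fair coins. Two distinct nodes are separated with probability one half, so $\xi^\top A\xi$ is the average of $4\,\xi_1^\top A_{12}\xi_2$ over assignments. Fix an assignment, condition on $(X',R)$, and publish both groups' partial sums at each step. This record has at most $2B$ bits, determines $\tau$, and leaves $\xi_1$ and $\xi_2$ conditionally independent. Lemma~\ref{lem.gauss} and Jensen's inequality give
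\[
\|\EE_\theta(\xi_1^\top A_{12}\xi_2\mid\tau)\|_2\le2\|A\|(B\log2)^{1/2}.
\]
The triangle inequality proves (a).

(b) \emph{Lower bound.} Put
\[
L=\min\big[\lceil T^{1/(2\beta+1)}\rceil,\ \max\{m,\lceil B^{1/(2\beta+1)}\rceil\}\big].
\]
The claimed rate is of order $L^{-2\beta}$. Let $\epsilon=\min(1/4,2^{-\beta})L^{-\beta-1/2}$. Take $\gamma_0=1$, let $|\gamma_j|\le\epsilon$ for $L<j\le2L$, and set the other positive-lag autocovariances to zero. These models belong to $\mathcal F_\beta$ and have $\Sigma\succeq\Id/2$.

The matrix $\partial\Sigma/\partial\gamma_j$ has operator norm at most $2$ and squared Frobenius norm at most $2T$. So the information about $\gamma_j$ is at most $4T$. If $L\ge m$, this matrix has zero diagonal blocks, and (a) bounds the information in $\tau$ by $256B\log2$. By the choice of $L$, one of these bounds applies and is at most $CL^{2\beta+1}$.

Give the free coefficients independent priors with density $\epsilon^{-1}\cos^2\{\pi x/(2\epsilon)\}$ on $[-\epsilon,\epsilon]$. The van Trees inequality \citep{gill} bounds each Bayes risk below by the reciprocal of the sum of the expected Fisher information and the prior information $\pi^2/\epsilon^2$. Each of the $L$ coefficients therefore contributes at least $cL^{-2\beta-1}$.

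\emph{Upper bound by averaging.} Let $L_1=\min\{\lfloor m/2\rfloor,\lceil T^{1/(2\beta+1)}\rceil\}$. For $0\le j\le L_1$, average $X_tX_{t+j}$ over pairs within a subsequence, of which there are at least $T/2$. Estimate the remaining lags by zero. Each average is unbiased, and has variance at most $C/T$ because $\|\Sigma\|\le2$. Each node clips its sum at $\pm T^3$ and rounds it to a multiple of $1/T$. The local sums have fourth moments $O(m^4)$, so this changes each estimate by $O(1/T)$ in $L^2$. The cost is $O(L_1\log T)$ bits, and the risk is at most
\[
C(L_1/T+L_1^{-2\beta})\le C(T^{-2\beta/(2\beta+1)}+m^{-2\beta}).
\]

\emph{Upper bound by subsampling.} Estimate $\gamma_0$ as above, and let $n=\min(T,\lfloor B/12\rfloor)$. For $t\le n$, publish $\tilde X_t=\lfloor X_t+U_t\rfloor$ in signed unary code, where the $U_t$ are independent and uniform on $[0,1]$. This costs at most $|X_t|+3$ bits each. The total is at most $6n\le B/2$ unless $\sum_{t\le n}X_t^2>9n$, which has probability at most $e^{-cn}$. If the total would exceed $6n$, stop and estimate all positive lags by zero.

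Given $X$, the rounding errors are independent, centered and bounded by one. So for $1\le j\le n/2$, the average of $\tilde X_t\tilde X_{t+j}$ is unbiased for $\gamma_j$ and has variance at most $C/n$. Keeping the lags up to $(n/2)^{1/(2\beta+1)}$ gives risk at most
\[
Cn^{-2\beta/(2\beta+1)}\le C(T^{-2\beta/(2\beta+1)}+B^{-2\beta/(2\beta+1)}).
\]
The better of the two procedures attains the stated rate. \qed

\end{document}
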